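# A Sublinear Index with Sublinear Query Cost for $c$-Approximate Nearest Neighbors in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SRS method of Sun, Wang, Qin, Zhang and Lin answers $c$-approximate nearest neighbor ($c$-ANN) queries from a file of $n$ high-dimensional points and a small separate index. Its index size and its worst-case I/O bound are both linear in $n$. Later methods have sublinear query cost, but their indexes still hold at least one entry per point.

We show that both quantities can be polynomially smaller than $n$ at once, for every $c>1$ and every dataset, with the file left in arbitrary order. Let $\lambda=\sqrt{1+3(1-1/c^2)^2}-1$. For all $\sigma,\tau\in(0,1)$ with $\tau+2\sigma+\lambda\max\{\sigma,\tau\}>3$, an index of $O(n^\sigma)$ bits answers a query with $O(n^\tau)$ I/Os in the worst case and success probability $1-1/n$. For $c=4$, both bounds can be $O(n^{0.768})$, and $O(n^{0.547})$ bits suffice for a sublinear query. As $c$ grows, the trade-off converges to the best one known for exact-match lookup. If the file may be reordered, no index is needed, and the query exponent is still below the best published one we know of for near-linear space.

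## 1. INTRODUCTION

Let $D$ be a set of $n$ points in $d$-dimensional Euclidean space. A $c$-ANN query asks for a point of $D$ whose distance to a query point $q$ is within a factor $c$ of the smallest possible. In a database the points already sit in a file, so the space cost of supporting these queries is the size of the index kept beside that file.

Sun et al. [24] made this index small. Their Theorem 1 gives success probability $1/2-1/e$, with index size and worst-case I/O cost that are both small constant multiples of $n$. Much lower query costs are now known. Write
$$\gamma=1-1/c^2,\qquad \lambda=\sqrt{1+3\gamma^2}-1\in(0,1).$$
With $n^{1+o(1)}$ space, Andoni, Laarhoven, Razenshteyn and Waingarten [1] obtain query exponent $1-\gamma^2$, and McCauley [20] lowers it to $(1-\gamma^2)/(1+\gamma^2/4)$. These indexes are no smaller than that of SRS.

In this paper we reduce the index to polynomially less than one bit per point. Table 1 compares the bounds, and Table 2 gives numerical exponents.

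**Table 1: Comparison of Guarantees** (fixed $c>1$ and page size; any $\varepsilon>0$)

| Method | Index size | Query cost |
|---|---|---|
| SRS [24] | $\Theta(n)$ | $O(n)$ |
| Andoni et al. [1] | $n^{1+o(1)}$ | $n^{1-\gamma^2+o(1)}$ |
| McCauley [20] | $n^{1+o(1)}$ | $n^{(1-\gamma^2)/(1+\gamma^2/4)+o(1)}$ |
| Theorem 1 | $O(n^\sigma)$ | $O(n^\tau)$, if $\tau+2\sigma+\lambda\max\{\sigma,\tau\}>3$ |
| Corollary 2 (file reordered) | none | $O(n^{1-\lambda+\varepsilon})$ |

**Table 2: Exponents** (ours are infima; all are rounded)

| $c$ | 1.5 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Index size = query cost | .8855 | .8243 | .7678 | .7528 | 3/4 |
| Smallest index with a sublinear query | .8061 | .6803 | .5465 | .5075 | 1/2 |
| Query cost as $\sigma\to1$ | .6122 | .3606 | .0930 | .0150 | 0 |
| Query cost of [20] | .6418 | .3836 | .0993 | .0160 | 0 |

Our contributions are as follows.

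- We give what is, to our knowledge, the first high-dimensional $c$-ANN method for arbitrary datasets whose index size and query cost are both $n^{1-\Omega(1)}$ (Theorem 1).
- We design a data-dependent search tree that can be rebuilt in sublinear time from the file and a seed of $n^{o(1)}$ bits. A query can therefore use a tree much larger than the index.
- With an index of $o(n)$ bits, or with no index if the file may be reordered, we improve the query exponent of [20] for every $c>1$ (Corollaries 1 and 2).
- We show that any method that computes its candidate list from the index alone, as SRS does, needs $\Omega(n)$ bits when the list is short. We also show that beating our limiting trade-off would improve the known bounds for function inversion (Section 7.1).

The results are asymptotic, and we report no experiments.

## 2. PRELIMINARIES

### 2.1 Problem Definition

The points are stored in a read-only file in arbitrary order. The *ID* of a point is its position. We identify points with their IDs, so repeated coordinates are allowed. Coordinates of points and queries are integers of $w$ bits. We assume $w\le\mathrm{polylog}\,n$ and $d\le\mathrm{poly}(n)$.

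Write $dist(o)=\|o-q\|$, and let $o^*$ be a nearest neighbor of $q$. A point $o$ is a $c$-ANN if $dist(o)\le c\cdot dist(o^*)$. Probabilities are over the construction of the index, for a fixed dataset and query.

As in [24], a point fits in a page, so fetching it costs one I/O. Internal memory holds $O(1)$ points and $n^{o(1)}$ further words. Every other access to the index or to scratch space is charged one I/O.

The parameters $c,\sigma,\tau$ are constants, and $\tilde O$ hides polylogarithmic factors. We assume that $n$ is large, since otherwise we can scan the file. We also assume that $n$ is a power of two, by letting extra IDs refer to existing records.

### 2.2 Limited Independence

We use two published results.

LEMMA 1 ([9, Theorem 2.2]). *There is a constant $C$ with the following property. Let $0<\epsilon,\delta<1/2$ and $m\ge C\epsilon^{-2}\ln(1/\delta)$. Let $A$ be an $m\times d$ matrix of uniform signs that are $\lceil C\ln(1/\delta)\rceil$-wise independent. For each fixed $x$, with probability at least $1-\delta$, the value $\|Ax\|/\sqrt m$ lies between $(1-\epsilon)\|x\|$ and $(1+\epsilon)\|x\|$.*

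LEMMA 2 ([4, Lemma 2.3]). *Let $t\ge4$ be even, let $X$ be a sum of $t$-wise independent variables in $[0,1]$, and let $\mu=\mathbf E X$. For every $A>0$,*
$$\Pr[|X-\mu|\ge A]\le8\left(\frac{t\mu+t^2}{A^2}\right)^{t/2}.$$

Random polynomials over a binary field generate the $O(\log n)$-wise independent variables that we need. The seed length and the time per variable are polylogarithmic.

## 3. RELATED WORKS

### 3.1 Nearest Neighbor Search in Small Space

Locality-sensitive hashing [17] gives sublinear queries with superlinear space. Near-linear space was reached in [23, 19, 7, 1]. Our tree uses the spherical filters of [3], with separate data and query thresholds as in [1, 7]. From [2] it takes the idea of moving dense caps into smaller balls, and the observation that it suffices to test caps centered at data points.

Other work on small space addresses different settings. Indyk and Wagner [18] answer queries without the file, from a sketch whose size is at least linear in $n$. Coleman et al. [10] obtain sublinear memory for queries that satisfy a stability condition. Chan [6] needs no space beyond a reordered input, in fixed dimension.

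### 3.2 Function Inversion

The task here is to invert $f:[N]\to[N]$ with $S$ bits of advice and $T$ evaluations of $f$. Up to logarithmic factors, Hellman's chains [16] give $TS^2=N^2$ for random functions, and Fiat and Naor [13] obtain $TS^3=N^3$ for all functions. See [11, 22] for refinements. Golovnev, Guo, Peters and Stephens-Davidowitz [14] reach $TS^2\max\{S,T\}=N^3$ by recomputing a list of sampled values at query time. We carry their idea over to a geometric search tree.

The closest earlier work is McCauley's [20], which trims the tree of [1] and recovers its point lists by inversion. We follow that plan. Bibbens, Borevitz and McCauley [5] show, in work on text indexing, that a whole preimage of bounded size can be recovered for the price of one inversion; see also [12]. Our Lemma 9 is a version of this fact. Hajiaghayi and Monemizadeh [15] combine filters with inversion for *farthest* neighbor search. Their linear-space exponent $2-\sqrt{1+3(c^2-1)^2}$ has the same form as our endpoint $1-\lambda$.

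## 4. OVERVIEW

Fix a search radius and a parameter $M<n$. We define a tree whose *buckets* hold $O(n/M)$ points each. A data point lies in at most about $M^{b^2}$ buckets, and a query visits at most about $M^{a^2}$, for constants $a,b$ chosen below. Two things would be too large to store: the contents of the buckets, and possibly the tree itself.

For the contents, note that one fetch and one descent take us from an ID to any one of its buckets. Listing a bucket means inverting this map. The bound on bucket sizes lets us do so with chains, of which we store only the ends.

For the tree, we make every data-dependent decision at a node depend only on the few sampled points that fall into it, called its *pivots*. Each pivot moves the points correlated with it into a smaller ball. A point that is left behind is correlated with few others, since otherwise one of them would have been sampled. Random filters therefore split the leftover points almost as well as they would split random data. The samples contain about $M$ IDs in total and come from a short seed, so a query can reread them and rebuild the tree.

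## 5. OUR METHODS

### 5.1 Computing Internal Parameters

Let $s=\sqrt{1-\gamma^2}$ and $\kappa=2+\lambda$, and set
$$a=\frac{s\kappa}{\kappa+\gamma^2},\qquad b=\frac{s\gamma}{\kappa+\gamma^2},\qquad M=n^{\max\{\sigma,\tau\}/(1+b^2)} .$$
Table 3 lists the other parameters. There $\xi$ is a standard normal variable.

**Table 3: Parameters**

| Role | Definition |
|---|---|
| projection | $m=\lceil\ln^2n\rceil^2$, $\ \epsilon_0=1/\lceil\ln n\rceil$ |
| target node sizes | $k=\lceil\sqrt{\ln n}\rceil$, $\ \Lambda=M^{1/k}$, $\ n_j=n/\Lambda^j$ |
| ball radii | $\alpha=1/\lceil\ln\ln n\rceil$, $\ R_i=m^2(1-\alpha^2)^{i/2}$, $\ I=\min\{i:R_i\le(c-1)/2\}$ |
| pivot limit | $Y=\lceil3\Lambda\ln^3n\rceil$ |
| thresholds | $\theta=\lceil(1+\alpha^{1/4})\sqrt{2\ln\Lambda}\rceil$, $\ \theta'=\lfloor(\gamma+sb)\theta\rfloor$ |
| number of filters | $G=\lceil(\ln n)/p_0\rceil$, where $p_0=\Pr[1\le\xi-\theta\le2]\cdot\Pr[1\le\xi-b\theta\le2]$ |
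| branching limits | $\ell=\lceil G\ln n\cdot\Pr[\xi\ge\theta-1]\rceil$, $\ \ell'=\lceil G\ln n\cdot\Pr[\xi\ge\theta'-1]\rceil$ |
| inversion | $N$ = least power of two $\ge n(\ell+1)^k$, $\ K=\lceil7n/M\rceil$, $\ t=\lceil N/n^\sigma\rceil$ |

### 5.2 Indexing

Draw the map $\pi(o)=Ao/\sqrt m$ of Lemma 1, with $\epsilon=\epsilon_0$ and $\delta=n^{-3}$, and store its seed. Consider the radii $r=(1+\epsilon_0)^i/\lceil2c\rceil$ for $i=0,1,\dots$, up to the first one exceeding $2^{w+2}\sqrt d$. There are polylogarithmically many.

For each radius we build $\lceil10\ln n\rceil$ independent *copies* of the structure below. Within a copy, a data point or query $o$ is represented by $\pi(o)/r\in\mathbb R^m$, which is computed whenever it is needed.

#### 5.2.1 The Seed

The seed of a copy contains a grid of cubes of side $m$. Each coordinate of its shift is uniform in $\{0,1/m,\dots,m-1/m\}$. For each *rank* $(i,j)$, with $0\le i\le I$ and $0\le j\le k$, the seed also specifies the following independent objects.

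- A *sample* $Z_{i,j}$. This is a sequence of $\lceil\Lambda^{j+1}\ln^3n\rceil$ uniform IDs that are $2\lceil\ln n\rceil$-wise independent. We store only its generating polynomial.
- A list of $G$ *filters*. Each is an independent standard Gaussian vector $g\in\mathbb R^m$. We store its coordinatewise rounding $\tilde g$ to multiples of $1/m$, so $\|g-\tilde g\|\le1$.

We discard the copy if a rounded coordinate exceeds $\ln n$ in absolute value.

#### 5.2.2 The Tree

A node $v$ has a rank $(i,j)$, a center $p$, and a possibly empty set $P_v$ of points within distance $R_i$ of $p$. Its depth is $i+j$. Each grid cube is a root of rank $(0,0)$, with the cube's center and the points in the cube.

The *pivots* of $v$ are the first $Y+1$ entries of $Z_{i,j}$ that lie in $P_v$, counted with multiplicity, or all such entries if there are fewer. A node with $Y+1$ pivots is *crowded* and has no children. An uncrowded node with $j=k$ is a *bucket* and has no children. Every other node has the following children.

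**Ball children**, of rank $(i+1,j)$, exist if $i<I$. Ball child 0 has center $p$ and receives the points within distance $R_{i+1}$ of $p$. Each pivot $z$ has a ball child with center $p+\alpha(z-p)$. A point $y$ not yet placed goes to the child of the first pivot $z$, if any, such that
$$\langle y-p,z-p\rangle\ge\alpha R_i^2.\tag{1}$$
The radius condition holds in that child, because
$$\|y-p-\alpha(z-p)\|^2\le R_i^2-2\alpha^2R_i^2+\alpha^2R_i^2=R_{i+1}^2 .$$
The points that go to no ball child form the *residual* $P_v^\circ$. If $i=I$, then $P_v^\circ=P_v$.

**Filter children** have rank $(i,j+1)$ and center $p$. Filter child 0 receives all of $P^\circ_v$. There is one further child for each filter of rank $(i,j)$. A point $y\in P_v^\circ$ *passes* $g$ if $\langle\tilde g,y-p\rangle\ge\theta\|y-p\|$. It goes to the children of the first $\ell$ filters that it passes.

The *name* of a node consists of its cube and the child numbers along its path. Names and centers have polylogarithmic bit length, and every test can be done exactly in rational arithmetic after squaring. The *pivot table* lists the pivot IDs of each node that has a pivot, sorted by name.

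#### 5.2.3 The Chains

Encode the pairs $(y,\omega)$, where $y$ is an ID and $\omega\in\{0,\dots,\ell\}^k$, as elements of $[N]$. Define $F(y,\omega)$ by descending from the root of $y$. At a node of rank $(i,j)$, take the ball child containing $y$ if there is one. Otherwise take filter child 0 if $\omega_{j+1}=0$, and the child of the $\omega_{j+1}$-th filter passed by $y$ if $\omega_{j+1}>0$.

If the descent reaches a bucket, $F(y,\omega)$ is its name. Every other element of $[N]$ gets a label of its own. Thus the preimage of a bucket's name contains exactly one pair for each point of the bucket.

Let $h=\lfloor N/(Kt^2)\rfloor$ and $J=\lceil4N/(ht)\rceil$. Draw a hash function $H$ with range $[N]$ from Lemma 8, with independence $2t+1$. For each *group* $\nu\in[J]$ and each $\iota\in[h]$, form the chain
$$u_0=H(\mathtt{start},\nu,\iota),\qquad u_{l+1}=H(\mathtt{step},\nu,F(u_l))\quad(0\le l<t).$$

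The copy stores its seed, the function $H$, and the sorted triples $(\nu,u_t,\iota)$. **It stores the pivot table only if $\tau\le\sigma$.**

### 5.3 Algorithms for $c$-ANN Queries

#### 5.3.1 The Basic Algorithm

The query *passes* $g$ at a node with center $p$ if $\langle\tilde g,q-p\rangle\ge\theta'\|q-p\|$. We run Algorithm 1 on every copy, and stop a run that exceeds the budget fixed in Section 6.4. Among all reported points we return the one nearest to $q$ in the original space.

**Algorithm 1**: Search($q$)

```
1  if the pivot table is not stored then rebuild it from the seed;
2  visit the root whose cube contains q;
3  at each visited node v do
4      report the pivots of v;
5      if v is a bucket then Invert(name of v);
6      else if v is not crowded then
7          visit all ball children and filter child 0;
8          visit the children of the first ℓ' filters that q passes;
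```

**Algorithm 2**: Invert($\varphi$)

```
1  for each group ν do
2      v_1 ← H(step, ν, φ);
3      for l = 1, ..., t-1 do v_{l+1} ← H(step, ν, F(v_l));
4      for each chain of group ν whose end is in {v_1, ..., v_t} do
5          recompute its elements u_0, ..., u_{t-1};
6          report the point of every u_l with F(u_l) = φ;
```

The following is our main theorem. Its proof, in Section 6.4, runs the construction with constants slightly below $c,\sigma,\tau$.

THEOREM 1. *Let $c>1$ and $\lambda=\sqrt{1+3(1-1/c^2)^2}-1$. Let $\sigma,\tau\in(0,1)$ satisfy*
$$\tau+2\sigma+\lambda\max\{\sigma,\tau\}>3.\tag{2}$$
*For every dataset, an index of $O(n^\sigma)$ bits can be built in $O(dn^{1.04})$ time without changing the file. For every query, the algorithm returns a $c$-ANN with probability at least $1-1/n$. It uses $O(n^\tau)$ I/Os and $O(dn^\tau)$ time in the worst case.*

#### 5.3.2 Variants

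Substituting into (2) gives three useful settings.

COROLLARY 1. *For every $c>1$ and all sufficiently small $\varepsilon>0$, each of the following is achievable:*

1. *index size and query cost both $O(n^{3/(3+\lambda)+\varepsilon})$;*
2. *index size $O(n^{1-\lambda/2+\varepsilon})$ and query cost $n^{1-\Omega(\varepsilon)}$;*
3. *index size $n^{1-\Omega(\varepsilon)}$ and query cost $O(n^{1-\lambda+\varepsilon})$.*

By Lemma 3 below, $1-\lambda=(1-\gamma^2)/(1+\gamma^2/\kappa)$. Since $\kappa<3$, this is strictly less than the exponent of [20].

The next variant encodes bits in the order of pairs of records, a standard device from implicit data structures [21].

COROLLARY 2. *Suppose that the points are distinct and that the file may be reordered once. For every $c>1$ and $\varepsilon>0$, a $c$-ANN can be found with probability $1-1/n$ using $O(n^{1-\lambda+\varepsilon})$ I/Os, with nothing stored except the file.*

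PROOF. Split the file into consecutive pairs, and order each pair lexicographically. For this order, build the index of Corollary 1(3) with a smaller $\varepsilon$. It has fewer than $\lfloor n/2\rfloor$ bits. Swap the $i$-th pair exactly when the $i$-th index bit is 1, and then discard the index. Reading a pair reveals both that bit and the order before the swap. Each access of the query algorithm can therefore be simulated with polylogarithmically many fetches. □

## 6. THEORETICAL ANALYSIS

Sections 6.1–6.3 concern a single copy. We expose its samples and filters in order of depth. For a node of depth $i+j$, the randomness of smaller depths determines whether it exists, its center, its point set, and whether the query visits it.

### 6.1 Size of the Tree

LEMMA 3. *The parameters satisfy*
$$(\gamma+sb)^2=1+b^2-a^2\le1,\qquad a^2+\kappa b^2=\frac{1-\gamma^2}{1+\gamma^2/\kappa}=1-\lambda,\qquad b^2\le\frac1{32}.$$
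*Moreover, $\ell=\Lambda^{b^2+o(1)}$, $\ell'=\Lambda^{a^2+o(1)}$ and $I=O((\ln\ln n)^3)$. The seed has $n^{o(1)}$ bits, and the copy is discarded with probability $o(1)$.*

PROOF. The definitions give $a=s-\gamma b$ and $b<a$. The first claim follows from $(\gamma+sb)^2+(s-\gamma b)^2=1+b^2$.

Next, $a^2+\kappa b^2=s^2\kappa/(\kappa+\gamma^2)$. The equation $(\kappa-1)^2=1+3\gamma^2$ implies $(3-\kappa)(\kappa+\gamma^2)=s^2\kappa$, and $3-\kappa=1-\lambda$. This proves the second claim. For the third, $\kappa\ge2+\gamma^2$ gives
$$b^2\le\frac{\gamma^2(1-\gamma^2)}{4(1+\gamma^2)^2}\le\frac1{32}.$$

We have $\ln\Lambda=\Theta(\sqrt{\ln n})$ and $\theta^2/2=(1+o(1))\ln\Lambda$. The Gaussian density therefore gives
$$G=\Lambda^{1+b^2+o(1)},\quad\Pr[\xi\ge\theta-1]=\Lambda^{-1+o(1)},\quad\Pr[\xi\ge\theta'-1]=\Lambda^{-(\gamma+sb)^2+o(1)}.$$
These yield the values of $\ell$ and $\ell'$. Finally, $I=O(\alpha^{-2}\ln m)$. So there are $n^{o(1)}$ filter coordinates, and each is too large with probability $n^{-\omega(1)}$. □

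LEMMA 4. *Let $X$ be a set of IDs chosen independently of $Z_{i,j}$, and let $Z(X)$ count the entries of $Z_{i,j}$ in $X$. With probability $1-n^{-\omega(1)}$, the following hold:*

(a) *if $|X|\ge n_{j+1}/\ln n$, then $Z(X)>0$;*

(b) *if $|X|\le n_j$, then $Z(X)\le Y$;*

(c) *if $|X|>7n_j$, then $Z(X)>Y$.*

PROOF. The mean $\mu$ of $Z(X)$ lies between $|X|\ln^3n/n_{j+1}$ and twice that value. Apply Lemma 2 with independence $2\lceil\ln n\rceil$ and $A=\frac12\max\{\mu,\ln^2n\}$. The fraction in that lemma is $O(1/\ln n)$, so $|Z(X)-\mu|<A$ with probability $1-n^{-\omega(1)}$. In the three cases we have $\mu\ge\ln^2n$, $\mu\le2\Lambda\ln^3n$ and $\mu>7\Lambda\ln^3n$, respectively. Each conclusion follows. □

LEMMA 5. *The first three statements below always hold. The fourth holds with probability $1-o(1)$.*

(a) *Given the pivot table, one evaluation of $F$ takes $n^{o(1)}$ I/Os.*

(b) *A query visits at most $M^{a^2+o(1)}$ nodes.*

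(c) *The pivot table has at most $n^{\max\{\sigma,\tau\}+o(1)}$ bits. It can be computed from the seed and the file within the same bound on I/Os.*

(d) *Every label has at most $K$ preimages under $F$.*

*The running times in (a) and (c) are within a factor $dn^{o(1)}$ of the I/O bounds.*

PROOF. (a) A step down the tree needs one table lookup, at most $Y+1$ fetches, and $G$ filter tests. The depth is at most $I+k$.

(b) A path has at most $I$ ball steps and at most $k$ filter steps. The query has at most $Y+1$ choices at a ball step and $\ell'+1$ at a filter step. It therefore visits at most $2^{I+k+1}(Y+1)^I(\ell'+1)^k$ nodes. Since $I\ln(Y+1)=o(\ln n)$, Lemma 3 gives the bound.

(c) A data point follows either one ball child or at most $\ell+1$ filter children. So it lies in at most $(\ell+1)^k=M^{b^2+o(1)}$ nodes of any depth. Process the ranks in order of depth. For each entry of $Z_{i,j}$, use the part of the table already built to find all nodes of rank $(i,j)$ that contain it. Sort these incidences by name, and keep the first $Y+1$ for each node. The samples have $M^{1+o(1)}$ entries altogether, so the total cost is $M^{1+b^2+o(1)}=n^{\max\{\sigma,\tau\}+o(1)}$.

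(d) For each $i$, at most $n^2$ nodes of rank $(i,k)$ are nonempty, and their sets are independent of $Z_{i,k}$. By Lemma 4(c) and a union bound, with probability $1-o(1)$ all those with more than $7n_k=7n/M$ points are crowded. Every bucket then has at most $K$ points. □

### 6.2 Reaching a Near Point

We first show that a residual has few points in any one direction.

LEMMA 6. *Fix the randomness of depths below $i+j$. Let $v$ be a node of rank $(i,j)$ with center $p$, where $i<I$ and $j<k$. With probability $1-n^{-\omega(1)}$ over $Z_{i,j}$, either $v$ is crowded, or for every unit vector $e$ the set*
$$W(e)=\{y\in P_v^\circ:\langle y-p,e\rangle\ge\sqrt{2\alpha}\,R_i\}$$
*has at most $n_{j+1}/4$ points.*

PROOF. For $y\in P_v$, let $C_y$ be the set of $z\in P_v$ that satisfy (1). Apply Lemma 4(a) to these at most $n$ sets. If $v$ is uncrowded, every sample entry in $P_v$ is a pivot. So for $y\in P_v^\circ$ the set $C_y$ contains no sample entry, and hence $|C_y|<n_{j+1}/\ln n$.

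Fix any $e$ and put $W=W(e)$. Then
$$2\alpha R_i^2|W|^2\le\Big\|\sum_{y\in W}(y-p)\Big\|^2=\sum_{y,z\in W}\langle y-p,z-p\rangle\le\alpha R_i^2|W|^2+|W|\,\frac{n_{j+1}}{\ln n}\,R_i^2 .$$
Thus $|W|\le n_{j+1}/(\alpha\ln n)\le n_{j+1}/4$. □

Let $c'=c\sqrt{(1+\sqrt{2\alpha})/(1-\alpha^2)}=(1+o(1))c$.

LEMMA 7. *Let $x$ be a data point with $\|x-q\|\le1$ in the coordinates of the copy. With probability $1-o(1)$, the query visits a bucket that contains $x$, or reports a pivot within distance $c'$ of $q$.*

PROOF. Call a visited node $v$ of rank $(i,j)$

- *good* if $x\in P_v$ and $|P_v|\le n_j$;
- *conclusive* if $|P_v|>n_j$ and at most $n_j/4$ of its points are farther than $c'$ from $q$.

A conclusive node has a pivot within distance $c'$ of $q$ with probability $1-n^{-\omega(1)}$. Indeed, its close points include a sample entry by Lemma 4(a), which suffices if the node is uncrowded. Its far points include at most $Y$ entries by Lemma 4(b), which suffices if it is crowded.

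The grid separates $x$ from $q$ with probability at most $(\|x-q\|_1+1)/m\le(\sqrt m+1)/m$. Otherwise the root of $q$ is good. The depth of the tree is $O(\sqrt{\ln n})$, so it is enough to prove the following claim.

*Claim. Given the randomness of smaller depths, with probability $1-O(1/\ln n)$ a good node is a bucket, or has a good or conclusive child.*

Let $v$ be good, with rank $(i,j)$ and center $p$. By Lemma 4(b) we may assume that $v$ is uncrowded. If $j=k$, it is a bucket. If $x$ goes to a ball child, that child is good. If $x\in P_v^\circ$ and $|P_v^\circ|\le n_{j+1}$, filter child 0 is good.

So assume that $j<k$, $x\in P_v^\circ$ and $|P_v^\circ|>n_{j+1}$. If $i=I$, every point of $P_v$ is within $1+2R_I\le c$ of $q$, and filter child 0 is conclusive. Otherwise fix a sample for which the bound of Lemma 6 holds. Put $\rho=\|x-p\|$ and $\rho'=\|q-p\|$. Every residual point is farther than $R_{i+1}$ from $p$, so $R_i^2\le\rho^2/(1-\alpha^2)$. There are two cases.

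**Case A: $\rho^2+\rho'^2<c^2$.** Choose a unit vector $e$ with $p-q=\rho'e$. Every $y\in P_v^\circ\setminus W(e)$ satisfies
$$\|y-q\|^2\le R_i^2+\rho'^2+2\sqrt{2\alpha}\,R_i\rho'\le(1+\sqrt{2\alpha})(R_i^2+\rho'^2)\le c'^2 .$$
So filter child 0 is conclusive.

**Case B: $\rho^2+\rho'^2\ge c^2$.** Here $\rho'>0$, since $\rho'=0$ would imply $\rho\le1$. The angle $\psi$ between $x-p$ and $q-p$ satisfies
$$\cos\psi\ge\frac{\rho^2+\rho'^2-1}{2\rho\rho'}\ge1-\frac1{\rho^2+\rho'^2}\ge\gamma .$$
Choose orthonormal vectors $e_1,e_2$ with $x-p=\rho e_1$ and $q-p=\rho'(e_1\cos\psi+e_2\sin\psi)$. Call a filter $g$ *aligned* if
$$\langle g,e_1\rangle\in[\theta+1,\theta+2]\quad\text{and}\quad\langle g,e_2\rangle\in[b\theta+1,b\theta+2].$$
Each filter is aligned with probability $p_0$, so one exists with probability at least $1-1/n$. Let $g$ be the first. We show that its child is good with the required probability.

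*Both $x$ and $q$ enter the child.* The point $x$ passes $g$, because $\|g-\tilde g\|\le1$. The function $\cos\psi+b\sin\psi$ is concave on $[0,\arccos\gamma]$. By Lemma 3 it is therefore at least $\min\{1,\gamma+sb\}=\gamma+sb$ there. Hence
$$\langle g,q-p\rangle/\rho'\ge(\gamma+sb)\theta+\cos\psi+\sin\psi\ge\theta'+1,$$
and $q$ passes $g$ too. The expected numbers of filters passed by $x$ and by $q$ are at most $\ell/\ln n$ and $\ell'/\ln n$. By Markov's inequality, neither branching limit is exceeded, except with probability $2/\ln n$.

*The child is small.* Condition on the position of $g$ in the list and on its components along $e_1$ and $e_2$. Both components are positive and at most $\theta+2$. The remaining component $g^\perp$ is a standard Gaussian vector in the orthogonal complement.

Take $y\in P_v^\circ\setminus(W(e_1)\cup W(e_2))$, and let $\hat y=(y-p)/\|y-p\|$. Both $\langle\hat y,e_1\rangle$ and $\langle\hat y,e_2\rangle$ are at most $\sqrt{2\alpha}\,R_i/R_{i+1}\le2\sqrt\alpha$. So for large $n$, the point $y$ can pass $g$ only if
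$$\langle g^\perp,\hat y\rangle\ge\theta-1-4\sqrt\alpha\,(\theta+2)\ge\left(1+\tfrac12\alpha^{1/4}\right)\sqrt{2\ln\Lambda}.$$
The left side is a centered normal variable of variance at most 1. This event therefore has probability at most $\Lambda^{-1-\alpha^{1/4}}\le1/(\Lambda\ln n)$.

Since $|P_v|\le n_j$, at most $n_{j+1}/2$ such points pass, except with probability $2/\ln n$. Adding $W(e_1)$ and $W(e_2)$ gives at most $n_{j+1}$ points in the child. This proves the claim. □

### 6.3 Listing a Bucket

The chains need high independence and fast evaluation. We use the recursive tabulation of Christiani, Pagh and Thorup [8], and include a proof of the form we need.

LEMMA 8. *Let $N$ be a power of two, $L\le\mathrm{polylog}\,N$ and $t'\le\mathrm{poly}(N)$. There is a random function $H:\{0,1\}^L\to[N]$ with $\tilde O(t')$ bits of storage and polylogarithmic evaluation time. Conditioned on an event of probability at least $1-1/N$, its values are uniform and $t'$-wise independent.*

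PROOF. Let $\Sigma$ be the set of all bit strings of a length chosen so that $16t'\le|\Sigma|<32t'$. Let $\Delta=2L+\log_2N$. Define $\Gamma_i:\{0,1\}^i\to\Sigma^\Delta$ by taking $\Gamma_0$ constant and, for a string $x$ and a bit $\beta$,
$$\Gamma_{i+1}(x\beta)=\bigoplus_{l\le\Delta}T_{i,l}[\Gamma_i(x)_l,\beta].$$
Set $H(x)=\bigoplus_{l\le\Delta}T_l[\Gamma_L(x)_l]$. All table entries are independent and uniform.

Call $\Gamma_i$ *peelable* if every nonempty set of at most $t'$ strings has a member whose symbol, in some coordinate of $\Gamma_i$, is shared by no other member. Clearly $\Gamma_0$ is peelable. Fix a peelable $\Gamma_i$. In any nonempty set of at most $t'$ strings of length $i+1$, some member reads a table entry that no other member reads. Removing such members one at a time shows that the values of $\Gamma_{i+1}$ on the set are independent and uniform.

If a set of size $z\le t'$ has no unshared symbol in a given coordinate, then at least $z/2$ of its members repeat an earlier symbol. This has probability at most $2^z(t'/|\Sigma|)^{z/2}\le2^{-z}$. Hence $\Gamma_{i+1}$ fails to be peelable with probability at most $\sum_{z\ge1}2^{(L-\Delta)z}\le1/(LN)$.

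So $\Gamma_L$ is peelable with probability at least $1-1/N$. In that case the same removal argument applies to $H$. □

LEMMA 9. *Fix a function $F$ with at most $K$ preimages per label, and suppose that $2Kt^2\le N$. Let $H$ be uniform and $(2t+1)$-wise independent. Then there are $O(N/t)$ chains. For every label $\varphi$, Algorithm 2 makes $O(Kt^2)$ evaluations and lookups in expectation, and it finds each fixed $u^*\in F^{-1}(\varphi)$ with probability at least $1/2$.*

PROOF. We have $h\ge2$, $J=O(Kt)$ and $hJ=O(N/t)$. Each probability estimated below depends on at most $2t+1$ adaptively chosen values of $H$. We may therefore compute it as if $H$ were fully random.

We use one observation twice. Suppose that some values of $H$ have been exposed, not including the start of a given chain of group $\nu$. Let $U$ be a set, determined by those values, that contains every $u$ whose key $(\mathtt{step},\nu,F(u))$ is exposed. The first element of the chain that lies in $U$ must come from a key that is neither exposed nor used earlier in the chain. So the first $l$ elements of the chain meet $U$ with probability at most $l|U|/N$.

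*Cost.* Expose $v_1,\dots,v_t$ for one group. Let $U$ consist of the elements whose labels are among $\varphi,F(v_1),\dots,F(v_t)$. A chain is recomputed only if it meets $U$, which has probability at most $(t+1)^2K/N$. So at most 4 chains per group are recomputed in expectation. The total expected cost is $O(Jt)=O(Kt^2)$.

*Success.* Say that a chain *covers* $u^*$ if $u_l=u^*$ for some $l<t$. Then $v_{t-l}=u_t$, so the algorithm finds $u^*$. Let $X$ be the number of covering chains.

For $l<t$, the elements $u_0,\dots,u_{l-1}$ have distinct labels and avoid $u^*$ with probability at least $1-Kt^2/N\ge1/2$. In that event $u_l$ is uniform. Hence a chain covers $u^*$ with probability at least $t/(2N)$, and $\mathbf EX\ge2$.

Two chains from different groups are independent. For two chains of the same group, expose $u_0,\dots,u_{t-1}$ of the first, and suppose that it covers $u^*$. Let $U$ be the set of at most $Kt$ elements that share a label with one of these. By the observation, the second chain covers $u^*$ with probability at most $Kt^2/N\le1/h$. It follows that $\mathbf EX^2\le2\,\mathbf EX+(\mathbf EX)^2$, and so
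$$\Pr[X>0]\ge\frac{(\mathbf EX)^2}{\mathbf EX^2}\ge\frac12 .\qquad\square$$

### 6.4 Proof of the Main Theorem

PROOF OF THEOREM 1. Condition (2) is strict, and $\lambda$ is continuous in $c$. So (2) remains true when $c,\sigma,\tau$ are replaced by slightly smaller rational constants. It therefore suffices to prove approximation ratio $(1+o(1))c$, index size $n^{\sigma+o(1)}$ and query cost $n^{\tau+o(1)}$.

By Lemma 3, $N=nM^{b^2+o(1)}$ and $a^2+2b^2-1=-\lambda(1+b^2)$. Hence, for large $n$,
$$M^{a^2}Kt^2=n^{3-2\sigma+o(1)}M^{a^2+2b^2-1}=n^{3-2\sigma-\lambda\max\{\sigma,\tau\}+o(1)}\le n^\tau.\tag{3}$$
In particular $2Kt^2\le N$, as Lemma 9 requires. Condition (2) forces $\sigma>1/2$, so (3) also gives $t\le\sqrt n\le n^\sigma$.

*Index size.* A copy stores a seed of $n^{o(1)}$ bits and $\tilde O(N/t+t)=\tilde O(n^\sigma)$ bits for the chains and $H$. If $\tau\le\sigma$, it also stores the pivot table, which has at most $n^{\sigma+o(1)}$ bits. There are polylogarithmically many copies.

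*Indexing time.* The dominant cost is $O(N)$ evaluations of $F$ per copy. This is at most $dn^{1+1/32+o(1)}=O(dn^{1.04})$.

*Query cost.* If $\tau>\sigma$, rebuilding the pivot table costs $n^{\tau+o(1)}$ by Lemma 5(c). Condition on the events of Lemmas 5(d) and 8. By Lemmas 5 and 9, the rest of a run has expected cost at most $M^{a^2}Kt^2n^{o(1)}$, which is at most $n^{\tau+o(1)}$ by (3). Set the budget of a run to $\ln n$ times the sum of these two bounds. Then the I/O bound holds in the worst case, and a run is cut short with probability $o(1)$. The running time is larger by a factor of at most $dn^{o(1)}$.

*Success probability.* With probability at least $1-n^{-2}$, the map $\pi$ preserves the distances from $q$ to all data points within a factor $1\pm\epsilon_0$. Fix such a map. Let $r$ be the smallest of our radii with $r\ge\|\pi(o^*)-\pi(q)\|$, and consider one copy for this radius.

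Apply Lemma 7 to $o^*$. If the query visits a bucket containing $o^*$, apply Lemma 9 to that bucket; this is valid because $H$ is independent of the tree. After subtracting the failure probabilities above, the copy reports a point $o$ with $\|\pi(o)-\pi(q)\|\le c'r$ with probability at least $1/2-o(1)\ge1/3$. All $\lceil10\ln n\rceil$ copies fail with probability at most $n^{-2}$.

Such a point satisfies $dist(o)\le c'r/(1-\epsilon_0)$. Since coordinates are integers, every distance is either 0 or at least 1.

- If $dist(o^*)\ge1$, then $r\le(1+\epsilon_0)^2dist(o^*)$. So $dist(o)\le(1+o(1))\,c\cdot dist(o^*)$.
- If $dist(o^*)=0$, then $r=1/\lceil2c\rceil$. So $dist(o)<1$, which means $dist(o)=0$.

The returned point is at least as close to $q$ as $o$ is. □

## 7. DISCUSSIONS

### 7.1 Limits on Smaller Indexes

SRS obtains its list of candidates from the index and the query. The points that it fetches only decide where in that list it stops and which one it returns. The following counting argument shows that this design needs a linear index.

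PROPOSITION 1. *Suppose that a method computes a list of at most $T$ IDs from an $S$-bit index, the query, and random bits independent of the data. Suppose that, for every dataset and query, the list contains a $c$-ANN with probability at least $p$. If $T\le pn/12$, then*
$$S\ge\frac{pn}2\log_2\frac{pn}{2eT}-\log_2\frac2p .$$

PROOF. Let the file be a uniformly random ordering of the points $1,\dots,n$ on a line, and use the same points as queries. Each query has exactly one correct ID. Fix the random bits so that at least $pn$ queries succeed on average. Then at least a $p/2$ fraction of the orderings have $j=\lceil pn/2\rceil$ or more successes.

For a fixed content of the index, the fraction of orderings with $j$ or more successes is at most
$$\binom njT^j\frac{(n-j)!}{n!}=\frac{T^j}{j!}\le\left(\frac{eT}j\right)^j .$$
Hence $2^S(eT/j)^j\ge p/2$, which gives the bound. □

Our method avoids this bound because each point fetched along a chain determines which point is fetched next. For unrestricted methods, the obstacle is function inversion.

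PROPOSITION 2. *For any $c\ge1$, a $c$-ANN method for read-only files with an $S$-bit index and $T$ fetches inverts every $f:[n]\to[n]$ with $S$ bits of advice and $T$ evaluations, with the same success probability.*

PROOF. Let $C=(\lceil c\rceil+1)n$, and let the $i$-th point be $(Cf(i),i)$. To invert a value $y$ in the image, query $(Cy,0)$. Preimages of $y$ are within distance $n$, and all other points are farther than $cn$. □

Yao's lower bound [25] therefore gives $ST=\tilde\Omega(n)$. As $c\to\infty$, we have $\lambda=1-3/(2c^2)+O(c^{-4})$, so (2) tends to the curve $TS^2\max\{S,T\}=n^3$ of [14]. A polynomial improvement over that curve, for any one value of $c$, would improve the best known trade-off for inverting arbitrary functions. We do not claim that (2) is optimal.

### 7.2 Comparison with Existing Methods

Theorem 1 improves the index size, the query cost and the success probability of Theorem 1 in [24]. Compared with [1, 20], it has a smaller query exponent and works with sublinear space. Rebuilding the tree accounts for a substantial part of its range. If the pivot table always had to be stored, our analysis would give sublinear queries only for $\sigma>2/(2+\lambda)$. For $c=4$ this threshold is about $0.688$, against $0.547$ with rebuilding.

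SRS keeps several advantages. It is simple, supports updates, and has small constants. Our index is static and assumes coordinates of polylogarithmic bit length. The $o(1)$ terms in our analysis decay slowly. When $\tau>\sigma$, a query also uses up to $O(n^\tau)$ bits of temporary space; the cost of filling and reading that space is included in the I/O bound.

## 8. CONCLUSIONS

For every $c>1$, Euclidean $c$-ANN queries on an unordered file can be answered at polynomially sublinear cost from a polynomially sublinear index. The method combines function inversion with a search tree that is determined by a few sampled points. It remains open whether $\lambda$ can be increased for a fixed $c$, and whether similar savings are attainable at practical values of $n$.
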